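# How Accurately Must Gradients Be Aligned? A log log Law for Wireless Federated Least Squares

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we study federated gradient descent over a wireless channel when users do not align their gradients. Chang, Mohamed and Tandon showed that alignment is unnecessary for time-averaged convergence if the local gradients are i.i.d. We determine how far this extends to the final model on non-i.i.d. least-squares data. Let the weights of $K\ge2$ users vary over time in $[1-\delta,1+\delta]$, with $\delta\le1/2$. Run $T$ rounds on a $\mu$-smooth loss at a constant learning rate $\eta\le1/\mu$, and let $S=\eta\mu T$. In the worst case over data and deterministic weight sequences, the noiseless final loss exceeds the usual guarantee by a factor of order $S^\beta$, where $\beta=\delta^2\exp(-\Theta(1+1/(\delta\sqrt K)))$. Any fixed misalignment therefore has a polynomial worst-case cost, even with two users. The misalignment that costs only a constant factor is of order $1/(\sqrt K\ln\ln S)$ for fixed $K$, and $1/\sqrt{\ln S}$ for $K\ge\ln S$.**

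***Index Terms*—Federated learning, Wireless Aggregation, Last-Iterate Convergence, Lower Bounds.**

## I. Introduction

Analog wireless federated learning (FL) lets the channel add the users' gradients. Fading gives the gradients unequal weights. The usual remedy is channel inversion [2], which ties performance to the weakest participating user. Chang, Mohamed and Tandon [1] asked whether this alignment is needed. For i.i.d. local gradients, they bounded the time-averaged squared gradient norm of full power transmission along a given sequence of channel gains. They left non-i.i.d. data as a future direction.

In this paper, we consider the same scheme on arbitrary least-squares data. We evaluate the model that the parameter server (PS) holds when training stops.

Several later works treat heterogeneous data. A time-averaged bound under a time-invariant bias is given in [3], and [4] removes the bias by changing the protocol, assuming independent link activations. Last-iterate guarantees are known for a fixed objective [5], for independently sampled losses [6], [7], and for cyclic passes over the data [8]. These results do not cover weights that drift arbitrarily. For such weights, an elementary energy estimate lets the final loss exceed the averaged guarantee by a factor linear in the training horizon. We know of no earlier bound showing how this factor depends on the number of users.

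Main Contributions: We address the following question: *how accurately must gradients be aligned for the final model to keep its convergence rate?* For least squares with a constant learning rate, we prove worst-case upper and lower bounds of the same form for every $K\ge2$. They determine the tolerable misalignment up to a universal constant. For a fixed number of users, it decays only as the inverse of an iterated logarithm of the horizon. It does decay, however: two users who merely exchange weights $1+\delta$ and $1-\delta$ can drive a model from the exact optimum to a polynomially larger loss.

## II. System Model

Wireless Channel Model: As in [1], $K\ge2$ users reach the PS through a real block-fading multiple access channel (MAC),
$$y_t=\sum_{k=1}^Kh_{k,t}x_{k,t}+\xi_t .$$
The gains $h_{k,t}>0$ form a deterministic sequence. The noise vectors $\xi_t\sim\mathcal N(0,N_0I_d)$ are independent.

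Federated Learning Problem: The local and global losses are
$$f_k(w)=\tfrac12\|A_kw-b_k\|^2,\qquad F(w)=\frac1K\sum_{k=1}^Kf_k(w),\qquad w\in\mathbb R^d .$$
We assume that $F$ is $\mu$-smooth. The dimension and the data are otherwise arbitrary. We write $w^*$ for a minimizer and $F^*=F(w^*)$. Unsubscripted $c$ and $C$ denote positive universal constants, which may change between occurrences.

## III. Main Results & Discussions

In this section, we recall the full power scheme and then bound its final loss from both sides.

### A. Full Power Transmission over Fading MAC

User $k$ sends $x_{k,t}=\sqrt{P_k}\,\nabla f_k(w_t)/L$, and the PS divides $y_t$ by a post-processing factor $c_t$. With $a_{k,t}=Kh_{k,t}\sqrt{P_k}/(Lc_t)$, the update is
$$w_{t+1}=w_t-\frac\eta K\sum_{k=1}^Ka_{k,t}\nabla f_k(w_t)-\frac{\eta}{c_t}\xi_t. \tag{1}$$
Quadratic losses have no global gradient bound, so $L$ serves only as a scaling constant. The average power budget $P_k$ is met whenever $\mathbb E\|\nabla f_k(w_t)\|^2\le L^2$.

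Exact alignment means $a_{k,t}=1$. Throughout, we assume
$$|a_{k,t}-1|\le\delta,\qquad 0<\delta\le\tfrac12,\qquad 0<\eta\le1/\mu,\qquad S\triangleq\eta\mu T\ge3, \tag{2}$$
and we put $\sigma^2=\max_t dN_0/c_t^2$. For $\eta\propto T^{-1/2}$, as in [1], $S$ grows as $\sqrt T$.

### B. Convergence rate

A standard argument, included in Appendix A, gives
$$\frac1T\sum_{t=0}^{T-1}\mathbb E[F(w_t)]\le48F(u)+\frac{4\|w_0-u\|^2}{\eta T}+4\eta\sigma^2\qquad\text{for every }u. \tag{3}$$
Since $\|\nabla F\|^2\le2\mu F$, a time-averaged guarantee like that of [1] survives on non-i.i.d. data when $F^*=0$. Our first result transfers (3) to the final model.

**Theorem 1.** *Under (2), for all least-squares losses and every $u$,*
$$\mathbb E[F(w_T)]\le C\,S^{\beta_+}\left(F(u)+\frac{\|w_0-u\|^2}{\eta T}+\eta\sigma^2\ln S\right),\qquad \beta_+=C\delta^2e^{-c/(\delta\sqrt K)}. \tag{4}$$

For fixed $K$, the exponent vanishes faster than every power of $\delta$, however often the weights change. We next show that it is nevertheless positive and has this form.

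**Theorem 2.** *Fix $K\ge2$ and $\delta,\eta,\mu,T$ as in (2), and let*
$$\beta_-=c\,\delta^2e^{-C/(\delta\sqrt K)}.$$
*Each of the following holds, at every noise level, for some least-squares instance with $d\le1+\ln S$ and some weights satisfying (2).*

*(a) All users have zero loss at a point $w^*\ne w_0$, and*
$$\mathbb E[F(w_T)]\ge c\,S^{\beta_-}\frac{\|w_0-w^*\|^2}{\eta T}.$$

*(b) The initial model minimizes $F$, $F^*>0$, and*
$$\mathbb E[F(w_T)]\ge c\,S^{\beta_-}F^*.$$

*The weights change at most $\ln S$ times. In every round, they are a permutation of one fixed vector with mean $1$.*

The mean-one property says that the examples use the normalization called unbiased in [1]. The biased top-$r$ rule of [1] is a symmetric function of the received amplitudes, so on these weights it only rescales $\eta$.

To combine the theorems, let $\Gamma$ be the supremum of
$$\frac{F(w_T)}{F^*+\|w_0-w^*\|^2/(\eta T)}$$
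over noiseless least-squares instances and weights satisfying (2). Then $cS^{\beta_-}\le\Gamma\le CS^{\beta_+}$. Define
$$\Psi(K,J)=\begin{cases}\sqrt K\,\ln(eJ/K),&K\le J,\\ \sqrt J,&K>J,\end{cases}\qquad\quad \delta^*=\frac1{\Psi(K,\ln S)}.$$

**Corollary 1.** *Assume (2), and let $y=\max\{1,(\ln S)/K\}$. If $\delta\le c\delta^*$, then $\Gamma\le C$. If $\delta\ge C\delta^*$, then*
$$\Gamma\ge c\exp\big(c\,(\delta/\delta^*)^2y^{1/4}\big).$$

Thus $\delta^*$ is the alignment accuracy that the final model requires, up to a universal constant.

**Remark 1.** *Theorem 2 concerns the last iterate of (1) under worst-case gains. It makes no claim about independent fading or other algorithms. By (3) and convexity, averaging the iterates avoids the penalty.*

**Remark 2.** *The proofs borrow several classical ideas. The dyadic decomposition is that of the Rademacher–Menshov theorem. Triangular truncation has logarithmic norm [9], and a related logarithm governs Cholesky factors [10]. The separation of time scales is standard in singular perturbation theory [11]. Loss of regularity under time-varying quadratic forms is also the subject of Lions' problem [12]. The one non-elementary result that we quote is Hilbert's inequality [13]: a finite matrix with zero diagonal and off-diagonal entries $1/(i-j)$ has operator norm at most $\pi$.*

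## IV. Illustration

In this section, we describe the two-user example informally. The weights are exchanged over intervals of geometrically shrinking length. During each interval, one model coordinate settles, and afterwards it is too slow to move. The value at which it settles depends on the earlier coordinates through coefficients resembling $\delta/(i-j)$.

Convexity of the local losses constrains the full matrix of these coefficients, which is bounded by Hilbert's inequality. The dynamics see only its lower triangle, whose rows sum to about $\delta\ln Q$ over $Q$ intervals. Growth therefore starts when $\delta\ln Q$ is of order one. Since $Q$ intervals need a horizon exponential in $Q$, this explains the iterated logarithm. The horizons in our construction are far too long to simulate, and we report no experiments.

## V. Conclusion

In this work, we characterized the alignment accuracy needed by the final model of full power federated least squares, for a constant learning rate and worst-case gains. With few users, very coarse alignment suffices for very long horizons, but no fixed accuracy suffices for all horizons. The sharp constants in the exponent and the behavior under random time-correlated fading remain open.

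## Appendix A: Proof of Theorem 1

Auxiliary notation is local to each appendix. Stack the $A_k/\sqrt K$ into $A$ and the $b_k/\sqrt K$ into $b$. Put $r_t=Aw_t-b$ and $H=\eta AA^\top$, so that $F(w_t)=\|r_t\|^2/2$ and $0\preceq H\preceq\eta\mu I$. Let $\Pi_k$ project onto the rows of user $k$, and let $E_t=\sum_k(a_{k,t}-1)\Pi_k$. Without noise,
$$r_{t+1}=r_t-H(I+E_t)r_t. \tag{5}$$

To prove (3), write $D=I+E_t$ and $r_u=Au-b$. A noiseless step changes $\|w_t-u\|^2$ by
$$-2\eta\langle r_t-r_u,Dr_t\rangle+\eta\langle Dr_t,HDr_t\rangle\le-\tfrac\eta4\langle r_t,Dr_t\rangle+4\eta\langle r_u,Dr_u\rangle\le-\tfrac\eta4F(w_t)+12\eta F(u),$$
where we used $\frac12I\preceq D\preceq\frac32I$ and Young's inequality. Noise adds at most $\eta^2\sigma^2$ in expectation. Summing over $t$ gives (3).

We next introduce norms for sequences indexed by the number of rounds remaining. Fix integers $J\ge2$ and $\tau\ge1$. For $0\le j<J$, let $\tau_j=2^j\tau$ and $I_j=\{\tau_j,\dots,2\tau_j-1\}$. For a vector sequence $g$ on $\bigcup_jI_j$, extended by zero, define
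$$|g|_j^2=\frac1{\tau_j}\sum_{n\in I_j}\|g[n]\|^2,\qquad\|g\|_X=\max_j|g|_j,\qquad\|g\|_Y^2=\sum_j|g|_j^2,$$
$$\|g\|_*=\inf\big\{\|V\|_{\mathrm F}\|\phi\|_X+\|e\|_Y:\ g[n]=V\phi[n]+e[n]\big\}.$$
Here $V$ is a constant matrix of any finite width, and $\|V\|_{\mathrm F}$ is its Frobenius norm. The triangle inequality holds for $\|\cdot\|_*$: rescale two factorizations so that $\|V_i\|_{\mathrm F}=\|\phi_i\|_X$, and concatenate them. Finally, let
$$(Mg)[n]=\sum_{m>n}H(I-H)^{m-n-1}g[m].$$

**Lemma 1.** *We have $\|Mg\|_X\le C\|g\|_*$. If $K\le J$, then also $Mg=V'\phi'+e'$ with*
$$\|V'\|_{\mathrm F}\|\phi'\|_X\le C\ln(eJ/K)\|g\|_*,\qquad\|e'\|_Y\le C\sqrt K\|g\|_*.$$

*Proof.* By scaling, it suffices to treat $g=V\phi+e$ with $\|\phi\|_X\le1$ and $\|V\|_{\mathrm F}+\|e\|_Y\le1$. Work in an orthonormal eigenbasis of $H$, with eigenvalues $\lambda_\alpha\in[0,1]$. Let $V_\alpha$ be row $\alpha$ of $V$, and put $\gamma_\alpha=\|g_\alpha\|_X$. Since $\gamma_\alpha\le\|V_\alpha\|+\|e_\alpha\|_Y$, we have $\sum_\alpha\gamma_\alpha^2\le1$.

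For $n\in I_j$, split $(Mg)[n]$ into a near part, with $m\in I_j\cup I_{j+1}$, and a far part. Each scalar kernel $\lambda(1-\lambda)^{i-1}$, $i\ge1$, has sum at most one. Hence
$$|M^{\rm near}g|_j^2\le|g|_j^2+2|g|_{j+1}^2, \tag{6}$$
so $M^{\rm near}$ is bounded in both $X$ and $Y$.

*Far part.* Fix $\alpha$, write $\lambda=\lambda_\alpha$ and $x_l=\lambda\tau_l$, and put $z_\alpha=\sum_m\lambda(1-\lambda)^{m-1}g_\alpha[m]$. As $\sum_{m\in I_l}|g_\alpha[m]|\le\tau_l\gamma_\alpha$, we get
$$|z_\alpha|\le\gamma_\alpha\sum_lx_le^{1-x_l}\le C\gamma_\alpha .$$
For $n\in I_j$ and $m\in I_l$ with $l\ge j+2$, we have $m-n-1\ge\tau_l/2$. If $x_j>1$, the far part is therefore bounded in absolute value by
$$\gamma_\alpha\sum_{l\ge j+2}x_le^{-x_l/2}\le C\gamma_\alpha/x_j .$$
If $x_j\le1$, we use $1-(1-\lambda)^n\le2x_j$. The far part then differs from $z_\alpha$ by at most
$$\gamma_\alpha\Big(2x_j\sum_lx_le^{-x_l/2}+\sum_{l\le j+1}x_l\Big)\le C\gamma_\alpha x_j .$$
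Let $j_\alpha$ count the indices $j$ with $x_j\le1$. Summing the squared errors over $j$ and $\alpha$ gives
$$(M^{\rm far}g)_\alpha[n]=z_\alpha\mathbf 1\{j<j_\alpha\}+\tilde e_\alpha[n]\quad(n\in I_j),\qquad\|z\|+\|\tilde e\|_Y\le C. \tag{7}$$
Equations (6) and (7) prove the first claim.

Now let $K\le J$ and $p=\lceil\log_2(J/K)\rceil$. The dyadic subintervals of $[0,2^p)$ of length at least one form $p+1$ generations. For each integer $0\le q\le2^p$, the interval $[0,q)$ is the disjoint union of a family $\mathcal D(q)$ of at most $p+1$ of them.

Replace $j_\alpha$ in (7) by $Kq_\alpha$, where $q_\alpha=\lfloor j_\alpha/K\rfloor$. This affects fewer than $K$ indices $j$ for each $\alpha$, so it costs at most $\sqrt K\|z\|$ in $Y$. What remains is
$$\sum_B z_\alpha\mathbf 1\{B\in\mathcal D(q_\alpha)\}\cdot\mathbf 1\{j/K\in B\},$$
where $B$ runs over the dyadic intervals. This is a factorization whose norms have product at most $(p+1)\|z\|$.

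*Near part.* By (6), $\|M^{\rm near}e\|_Y\le C$. Coordinate $\alpha$ of $M^{\rm near}(V\phi)$ equals $\langle V_\alpha,\Phi_{\lambda_\alpha}\rangle$, where $\Phi_\lambda$ is the near part of the scalar filter with parameter $\lambda$, applied to $\phi$. Note that $\Phi_0=0$.

The transfer function of this filter is $k_\lambda(\theta)=\lambda/(\zeta+\lambda)$, with $\zeta=e^{i\theta}-1$. It satisfies $|k_\lambda|\le1$. For $\lambda\in[0,1]$,
$$|\zeta+\lambda|^2=\lambda^2+(1-\lambda)|\zeta|^2\ge(\lambda^2+|\zeta|^2)/5 .$$
Thus, for $\zeta\ne0$, the arc length $\ell_\theta(\lambda)=\int_0^\lambda|\zeta|\,|\zeta+s|^{-2}ds$ of $s\mapsto k_s(\theta)$ is at most $5\pi/2$. Let $\hat\phi_j$ be the Fourier transform of $\phi$ restricted to $I_j\cup I_{j+1}$, and set
$$m_j(\lambda)=\frac2{\tau_j}\int_{-\pi}^{\pi}\ell_\theta(\lambda)\|\hat\phi_j(\theta)\|^2\frac{d\theta}{2\pi}.$$
Each $m_j$ is continuous, nondecreasing and bounded by $C$. By Parseval's identity,
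$$|\Phi_{\lambda'}-\Phi_\lambda|_j^2\le m_j(\lambda')-m_j(\lambda)\qquad(\lambda\le\lambda'). \tag{8}$$

Choose a grid $0=\lambda^{(0)}\le\dots\le\lambda^{(2^p)}=1$ on which $\sum_jm_j$ has equal increments. Each increment is at most $CJ/2^p\le CK$. By (8), rounding every $\lambda_\alpha$ down to a grid point $\lambda^{(q'_\alpha)}$ costs at most $C\sqrt K\|V\|_{\mathrm F}$ in $Y$.

For a dyadic interval $B=[q_1,q_2)$, put $\Delta_B=\Phi_{\lambda^{(q_2)}}-\Phi_{\lambda^{(q_1)}}$. The rounded sequence has coordinates
$$\sum_{B\in\mathcal D(q'_\alpha)}\langle V_\alpha,\Delta_B\rangle .$$
It is therefore a matrix of squared Frobenius norm at most $p+1$, applied to the stacked sequence $(\Delta_B)_B$. Within each generation, (8) telescopes, so $\sum_B|\Delta_B|_j^2\le C(p+1)$ for every $j$. Concatenating the far and near factorizations proves the second claim, because $p+1\le C\ln(eJ/K)$. □

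**Lemma 2.** *There is a universal $\epsilon>0$ with the following property. If $\delta\Psi(K,J)\le\epsilon$, then in (5) every time $s\le T$ admits a time $s'\in[s,T]$ with*
$$T-s'\le2^{1-J}(T-s)+1,\qquad\|r_{s'}\|\le C\|r_s\|.$$

*Proof.* Take $\tau=\lfloor2^{-J}(T-s)\rfloor+1$. For $n\le T-s$, put
$$E[n]=E_{T-n},\qquad g[n]=r_s+E[n]r_{T-n},\qquad g^0[n]=(I+E[n])r_s,$$
and set all three to zero for larger $n$. By (5), $r_{T-n}=r_s-(Mg)[n]$ for $\tau\le n\le T-s$. Hence $g=g^0-EMg$.

The number of users enters through the identity
$$E[n]V\phi[n]=\sum_k(\Pi_kV)\,(a_{k,T-n}-1)\phi[n].$$
Since $\sum_k\|\Pi_kV\|_{\mathrm F}^2=\|V\|_{\mathrm F}^2$, it gives $\|EV\phi\|_*\le\delta\sqrt K\|V\|_{\mathrm F}\|\phi\|_X$. For any sequence $f$, we also have $\|Ef\|_*\le\delta\|f\|_Y\le\delta\sqrt J\|f\|_X$.

Apply the second claim of Lemma 1 if $K\le J$, and the first if $K>J$. In both cases,
$$\|g\|_*\le(1+\epsilon)\|r_s\|+C\epsilon\|g\|_* .$$
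For small $\epsilon$, it follows that $\|Mg\|_X\le C\|r_s\|$. Some $n\in I_0$ therefore has $\|(Mg)[n]\|\le C\|r_s\|$. Take $s'=\max\{s,T-n\}$. □

We now show that, without noise,
$$F(w_T)\le CS^{\beta_+}F(w_s)\qquad\text{for all }s\le T. \tag{9}$$
Put $x=1/(\delta\sqrt K)$ and $J=\lfloor\rho\delta^{-2}e^{\rho x}\rfloor$, where $\rho\in(0,1)$ is a small universal constant. Each round multiplies $\|r_t\|$ by at most $1+2\eta\mu$, so the last $2+1/(\eta\mu)$ rounds cost only a constant factor.

Suppose first that $J\ge2$. We check the hypothesis of Lemma 2 in two cases:

- If $\rho x\le1$, then $\delta\Psi(K,J)\le2\delta\sqrt J\le2\sqrt{e\rho}$.
- If $\rho x>1$, then $J/K\le x^2e^{\rho x}$, so $\delta\Psi(K,J)\le\rho+(1+2\ln x)/x$.

For small $\rho$, both bounds are below $\epsilon$. After $i$ applications of Lemma 2, at most $2+2^{-i(J-1)}T$ rounds remain. Taking $i=\lceil\log_2S/(J-1)\rceil$ proves (9).

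If $J<2$, then $\delta^2e^{-\rho x}>\rho/2$, so we may choose the constants to make $\beta_+\ge1$. Start (3) at time $s$ with $u=w_s$. It shows that either $T-s\le\lceil1/(\eta\mu)\rceil$, or one of the last $\lceil1/(\eta\mu)\rceil$ rounds has loss at most $48SF(w_s)$. Again (9) follows.

Choosing $s<T$ with the smallest loss and using (3) proves (4) without noise. With noise, linearity and independence show that $\mathbb E[F(w_T)]$ is the noiseless loss plus one term per round. Each term is the expected final loss of a noiseless run with $b=0$, started at $-\eta\xi_t/c_t$ and lasting $n=T-t-1$ rounds. By (3) with $u=0$ and (9), this term is at most
$$CS^{\beta_+}\eta^2\sigma^2\min\{\mu,1/(\eta n)\}.$$
The sum over $n$ is at most $CS^{\beta_+}\eta\sigma^2\ln S$, which proves Theorem 1.

## Appendix B: Proof of Theorem 2

The mean of (1) follows the noiseless recursion. By Jensen's inequality, we may therefore ignore the noise.

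**An unstable recursion.** Put $\gamma=\delta/50$. Let $n$ be the largest power of two not exceeding $\min\{K/16,\delta^{-2}\}$, or $n=1$ if $K<16$. Then
$$\min\{K,\delta^{-2}\}/32\le n\le\delta^{-2}. \tag{10}$$
Let $\kappa=1$ if $n=1$, and $\kappa=1/2$ otherwise. The function $1-\cos\theta+\sqrt n\sin\theta$ equals $0$ at $\theta=0$ and $2$ at $\theta=2\arctan(1/\sqrt n)$. So it equals $1/\kappa$ at some $\theta_0\in(0,2/\sqrt n]$. Set $\nu=e^{\theta_0/\gamma}$ and $Q=\lceil4\nu^2\rceil$.

Let $N$ be the $Q\times Q$ matrix with entries $1/(i-j)$ for $i>j$ and zeros elsewhere. Define
$$W=I-\kappa\big(I-\cos(\gamma N)+\sqrt n\sin(\gamma N)\big).$$

**Lemma 3.** *There are $h,u\in\mathbb R^Q$ with $\|h\|\le1$, $\|u\|=1$ and $\kappa\gamma\sqrt{2n}\,W^{-1}h=4u$.*

*Proof.* The matrix $W$ is unit lower triangular and Toeplitz. Its generating function $\sum_q\omega_q\zeta^q$ is obtained by substituting $-\ln(1-\zeta)$ for $N$, so it vanishes at $\zeta_0=1-1/\nu$.

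For $q\ge1$, the $q$-th coefficient of $(1-\zeta)^{-i\gamma}$ has modulus $\frac{\gamma}{q!}\prod_{l=1}^{q-1}|l+i\gamma|\le\gamma$. Taking real and imaginary parts gives $|\omega_q|\le2\kappa\gamma\sqrt n$.

Let $v=(\zeta_0^j)_{0\le j<Q}$. Then
$$|(W^\top v)_j|=\Big|\zeta_0^j\sum_{q\ge Q-j}\omega_q\zeta_0^q\Big|\le2\kappa\gamma\sqrt n\,\nu e^{-Q/\nu}.$$
As $\|v\|\ge1$ and $4\nu^2\le Q\le5\nu^2$, we obtain $\kappa\gamma\sqrt{2n}\,\|W^{-1}\|\ge e^{4\nu}/(\sqrt{10}\,\nu^2)\ge4$. Rescale a top right singular vector of $W^{-1}$ to get $h$. □

Let $\Lambda=\lceil e^{C_1nQ}\rceil$, where $C_1$ is a large universal constant. Let $B$ be the largest integer with $\Lambda^{6QB}\le S/8$. By (10),
$$Q\ln\Lambda\le Cn\nu^4\le C\delta^{-2}e^{C/(\delta\sqrt K)},\qquad\text{so}\qquad 9^B\ge cS^{\beta_-}. \tag{11}$$
If $B<1$, then $S^{\beta_-}\le C$. In that case take unit weights and $d=1$, with the common loss $w^2/(200\eta T)$ for (a) and a positive constant loss for (b). From now on, $B\ge1$.

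**Quadratic forms.** The state is $z=(s_0,x_1,\dots,x_n,y_1,\dots,y_n)$, with $s_0\in\mathbb R$ and $x_m,y_m\in\mathbb R^{BQ}$. We call the $BQ$ indices *levels* and split them into $B$ consecutive *blocks* of length $Q$. The matrix $N$ acts on each block separately. Put
$$\bar x=\frac1{\sqrt n}\sum_mx_m,\qquad\bar y=\frac1{\sqrt n}\sum_my_m,\qquad s_b=\frac1{\sqrt2}\big\langle u,(\bar x+\bar y)_{\text{block }b}\big\rangle\quad(1\le b\le B).$$
Let $p\in\mathbb R^{BQ}$ have block $b$ equal to $s_{b-1}h$, and let $v=(s_0,\bar x,\bar y)$. Then $\|p\|\le\|v\|\le\|z\|$.

For each $m$, define a linear map $R$ of *type* $(x,m)$. It makes the replacement
$$\begin{pmatrix}x_m\\ \bar y\end{pmatrix}\mapsto\begin{pmatrix}\cos\gamma N&-\sin\gamma N\\ \sin\gamma N&\cos\gamma N\end{pmatrix}\begin{pmatrix}x_m\\ \bar y\end{pmatrix}-\gamma\begin{pmatrix}p\\0\end{pmatrix} \tag{12}$$
and keeps the orthogonal components of $z$. Type $(y,m)$ is obtained by exchanging $x$ and $y$. At any level, $Rz-z$ depends only on $s_0$ and on earlier levels.

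The matrix in (12) is $e^{\gamma\mathcal G}$, where $\mathcal G=\begin{pmatrix}0&-N\\N&0\end{pmatrix}$. Hilbert's inequality gives $\|\mathcal G+\mathcal G^\top\|=\|N-N^\top\|\le\pi$. So $e^{\gamma\mathcal G}$ changes squared norms by a factor in $[e^{-\pi\gamma},e^{\pi\gamma}]$. As $\gamma\le1/100$, expanding the square gives
$$\big|\|Rz\|^2-\|z\|^2\big|\le6\gamma\max\{\|(x_m,\bar y)\|^2,\|p\|^2\}.$$
In particular, $D=R^\top R$ satisfies $\|D-I\|\le6\gamma\le0.06$, and $\|R\|\|R^{-1}\|\le1.1$. The same expansion is valid with $x_m$ and $v$ treated as independent variables. Therefore
$$\langle z,Dz\rangle=\|z\|^2+6\gamma\big(\langle x_m,U_1x_m\rangle+\langle v,U_2v\rangle+2\langle x_m,U_3v\rangle\big), \tag{13}$$
where the $U_i$ are contractions that do not depend on $m$, and $U_1,U_2$ are symmetric.

**Local losses.** We now realize every $\langle z,Dz\rangle/2$ as a weighted loss $\frac1K\sum_ka_kf_k$. Unused users get loss zero and weight one.

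If $n=1$, there are only two matrices, $D^x$ and $D^y$. Let
$$f_{1,2}=\tfrac K8\big\langle z,\big[D^x+D^y\pm(D^x-D^y)/\delta\big]z\big\rangle .$$
These forms are nonnegative, because $\|D^x-D^y\|/\delta\le12/50$. The weights $(1+\delta,1-\delta)$ produce $D^x$, and the exchanged weights produce $D^y$.

If $n\ge2$, let $(\chi_{lm})$ be an $n\times n$ Hadamard matrix, and put $\hat x_l=n^{-1/2}\sum_m\chi_{lm}x_m$. Consider the $2n+1$ pairs of nonnegative forms
$$\tfrac12\langle x_m,(I\pm U_1)x_m\rangle\ \ (m\le n),\qquad\tfrac12\langle v,(I\pm U_2)v\rangle,\qquad\tfrac12\big\|\hat x_l\pm n^{-1/2}U_3v\big\|^2\ \ (l\le n),$$
together with their analogues for $y$. These $8n+4$ forms sum to at most $6\|z\|^2$. Give each form, multiplied by $K/12$, to its own user. Give one more user the nonnegative remainder that makes $F=\|z\|^2/2$. This takes $8n+5\le K$ users.

For type $(x,m)$, put weights $1\pm36\gamma$ on pair $m$ of the first kind and on the pair of the second kind. Put weights $1\pm36\gamma\chi_{lm}$ on pair $l$ of the third kind, and weight one elsewhere. Since $x_m=n^{-1/2}\sum_l\chi_{lm}\hat x_l$, the weighted loss is half of (13). Type $(y,m)$ is symmetric.

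In both cases, $F=\langle z,\bar Dz\rangle/2$ with $\|\bar D-I\|\le0.06$. The weight vectors satisfy (2), have mean one, and are permutations of each other.

**Time scales.** We take $z=(H/\eta)^{1/2}w$ for a diagonal matrix $H\preceq(\eta\mu/2)I$, whose entries we call *rates*. Then each $f_k$ is a least-squares loss, $F$ is $\mu$-smooth, and (1) becomes
$$z_{t+1}=z_t-HD_tz_t. \tag{14}$$
For (a), the coordinate $s_0$ has rate $1/(100T)$. For (b), $s_0$ is the constant $1$ and is not part of $w$, which corresponds to rate zero in (14).

Order the other coordinates in $G=2BQ$ *groups* of size $n$: the $x$-entries of level 1, the $y$-entries of level 1, the $x$-entries of level 2, and so on. Group $g$ has the time unit
$$\ell_g=\lfloor T/\Lambda^{3G}\rfloor\,\Lambda^{3(G-g)}\ge4/(\eta\mu).$$
The groups are processed in order, each in $n$ *stages*. Stage $m$ uses type $(x,m)$ for an $x$-group and type $(y,m)$ for a $y$-group. It lasts $\tau_1=\Lambda\ell_g$ rounds if $m=1$, and $\tau_m=5^{n-m}\ell_g$ rounds otherwise.

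Put $\rho_m=\sum_{l>m}\tau_l$. We choose the rates $\lambda_1,\dots,\lambda_n$ of the group so that
$$(1-\lambda_1)^{\rho_1}=\kappa,\qquad(1-\lambda_m)^{\rho_m}\big(1-(1-\lambda_m)^{\tau_m}\big)=\kappa\quad(m\ge2). \tag{15}$$
If $n=1$, take $\lambda_1=1/\ell_g$. For $m\ge2$, we have $\rho_m\le\tau_m/4$ and $4^{-1/4}\cdot\frac34>\frac12$, so there is a solution with $(1-\lambda_m)^{\tau_m}\in[\frac14,\frac12]$. All rates of the group lie in $[5^{-n}/\ell_g,\,2/\ell_g]$.

The stages take at most $4\Lambda\ell_1\le T$ rounds in total. We place them at the end of the run and fill the initial rounds with type $(x,1)$. There are $nG\le\ln S$ stages, and $d\le1+nG$.

During a stage, call its own group *active*, the later groups *fast*, and the earlier groups and $s_0$ *slow*. We use the subscripts $\mathsf a,\mathsf f,\mathsf s$. In the order slow, active, fast, the matrix $R$ is block lower triangular and $R_{\mathsf{aa}}=I$.

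**Lemma 4.** *For a stage of length $\tau$, the map $(I-HD)^\tau$ has norm at most $1.1$. It is within $C/\Lambda$ in operator norm of*
$$R^{-1}\operatorname{diag}\big(I,(I-H_{\mathsf a})^\tau,0\big)R. \tag{16}$$

*Proof.* Count time from the start of the stage, let $\|z_0\|=1$, and write $\ell=\ell_g$. The quantity $\langle z_t,Dz_t\rangle$ is nonincreasing, so $\|z_t\|\le1.1$. Slow rates are at most $2/(\Lambda^3\ell)$, active rates are at most $2/\ell$, and fast rates are at least $\Lambda^2/\ell$. Also, $\ell\le\tau\le\Lambda\ell$. The slow coordinates therefore travel a total distance of at most $C/\Lambda^2$.

The vector $e_t=(Dz_t)_{\mathsf f}$ obeys $e_{t+1}=(I-D_{\mathsf{ff}}H_{\mathsf f})e_t+O(1/\ell)$. In the norm $\|D_{\mathsf{ff}}^{-1/2}\cdot\|$, the matrix in this recursion contracts by a factor $1-\Lambda^2/(2\ell)$. Hence
$$\|e_t\|\le C\big(1-\Lambda^2/(2\ell)\big)^t+C/\Lambda^2 .$$
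Since $e_t=R_{\mathsf{ff}}^\top(Rz_t)_{\mathsf f}$, the same bound holds for $(Rz_t)_{\mathsf f}$. At $t=\tau$, it is at most $C/\Lambda$. (For the last group there are no fast terms.)

Finally, $(Dz)_{\mathsf a}=(Rz)_{\mathsf a}+R_{\mathsf{fa}}^\top(Rz)_{\mathsf f}$, so
$$(Rz_{t+1})_{\mathsf a}=(I-H_{\mathsf a})(Rz_t)_{\mathsf a}+O\big(\|e_t\|/\ell+1/(\Lambda^3\ell)\big).$$
Over the stage, these errors sum to at most $C/\Lambda$. □

**Growth.** Call (16) the *ideal* map of a stage. In the first stage of each group, we modify it by replacing $(I-H_{\mathsf a})^\tau$ with zero, at a cost of at most $C5^n/\Lambda$. True and ideal maps have norm at most $1.1$, and a block has $2nQ$ stages. So the true and ideal maps of a block differ by at most
$$2nQ\,(1.1)^{2nQ}\,C5^n/\Lambda\le1/4, \tag{17}$$
once $C_1$ is large enough.

We now compute the ideal map of block $b$. It leaves $s_0$ and the earlier blocks unchanged. In stage $m$ of the $x$-group at level $i$, entry $m$ relaxes toward
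$$\big[(I-\cos\gamma N)x_m+(\sin\gamma N)\bar y+\gamma p\big]_i,$$
which depends only on slow coordinates. The other entries of the group relax toward zero. The first stage relaxes completely and so erases the group's previous values. By (15), each entry ends at $\kappa$ times its target. On block $b$, therefore,
$$x_m=\kappa\big[(I-\cos\gamma N)x_m+(\sin\gamma N)\bar y+\gamma s_{b-1}h\big],$$
and the same holds with $x$ and $y$ exchanged. This triangular system has the unique solution
$$x_m=y_m=\kappa\gamma s_{b-1}W^{-1}h=\frac{4s_{b-1}}{\sqrt{2n}}\,u .$$
Thus the ideal output has $s_b=4s_{b-1}$, and its block $b$ has norm $4|s_{b-1}|$. In the last stage $(Rz)_{\mathsf f}=0$, so the later blocks increase the norm by a factor of at most $1.1$.

Let $z^b$ be the true state after block $b$, with $z^0$ the state just before the first stage. Let $\sigma_b$ be the value of $s_b$ at $z^b$. Suppose that $\|z^{b-1}\|\le4\sigma_{b-1}$. The error in (17) is then at most $\sigma_{b-1}$, so
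$$\sigma_b\ge3\sigma_{b-1},\qquad\|z^b\|\le\big(1.1\sqrt{32}+1\big)\sigma_{b-1}\le4\sigma_b. \tag{18}$$

Start the run with $s_0=1$. For (a), set all other coordinates to zero. For (b), choose them to minimize $F$. In both cases, the initial state has norm at most $1.1$. During the initial rounds, the norm stays below $1.21$ and $s_0$ moves by at most $0.02$. So $\sigma_0\ge0.98$ and $\|z^0\|\le4\sigma_0$. Induction with (18), followed by (11), gives
$$F(w_T)\ge0.47\,\sigma_B^2\ge c\,9^B\ge cS^{\beta_-}.$$
In (a), $w^*=0$ and $\|w_0\|^2=100\eta T$. In (b), $0<F^*\le0.53$. This proves Theorem 2.

## Appendix C: Proof of Corollary 1

Let $\lambda=\delta/\delta^*$. By the definition of $\Psi$,
$$\delta^2\ln S=\frac{\lambda^2y}{(1+\ln y)^2},\qquad\frac1{\delta\sqrt K}\le\frac{1+\ln y}\lambda,$$
with equality in the second relation when $y>1$. If $\lambda$ is below a small universal constant, then
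$$\beta_+\ln S\le C\lambda^2y^{1-c/\lambda}\le C.$$
If $\lambda$ is above a large universal constant, then
$$\beta_-\ln S\ge\frac{c\lambda^2\sqrt y}{(1+\ln y)^2}\ge c\lambda^2y^{1/4}.$$
Both claims now follow from $cS^{\beta_-}\le\Gamma\le CS^{\beta_+}$.
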